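# A Short Proof of the k-cover Time Bound for Learning and Testing Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-cover time of a Markov chain is the expected time until every state has been visited $k$ times. Chan, Ding and Li proved that for reversible chains it has order $t_{\rm cov}+k/\pi_*$, where $t_{\rm cov}$ is the cover time and $\pi_*$ is the least stationary probability. From this they derived sample complexity bounds for learning and testing a chain from one trajectory. Their proof uses the Ray–Knight isomorphism theorem and the Ding–Lee–Peres theorem on cover times.

We prove the same bound, with constant 12, from a first-step equation and one integration by parts. The proof stays in discrete time and needs no isomorphism theorem, chaining, metric graph or Gaussian concentration. For general irreducible chains we show that the loss is at most a factor of order $\ln n/\ln\ln n$ and that this loss occurs, which refutes a conjecture of Chan, Ding and Li.

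**Keywords:** Markov chains, cover time, Gaussian free field, learning and testing

## 1. Introduction

Many problems of learning and testing distributions have a Markov chain version, in which the data is a single trajectory. Each visit to a state gives one independent sample from the corresponding row of the transition matrix. So an algorithm that needs $k$ independent samples can be run on all rows once every state has been visited $k$ times. The question is how long this takes.

Let $X_0,X_1,\dots$ be an irreducible chain on $[n]$, $n\ge2$, with transition matrix $M=(p_{ij})$ and stationary distribution $\pi$. Put $\pi_*=\min_i\pi_i$. The chain is *reversible* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$. We write $t^{(k)}_{\rm cov}$ for the expected time to visit every state $k$ times from the worst starting state, and $t_{\rm cov}=t^{(1)}_{\rm cov}$.

The central theorem of Chan, Ding and Li (2021, Lemma 13 and Theorem 19) is that $t^{(k)}_{\rm cov}=\Theta(t_{\rm cov}+k/\pi_*)$ for reversible chains. They use the $k$-cover time to extend results of Wolfer and Kontorovich (2019, 2020) to more tasks and more chains. We prove their theorem in the form

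$$\tfrac14\left(t_{\rm cov}+k/\pi_*\right)\le t^{(k)}_{\rm cov}\le 12\left(t_{\rm cov}+k/\pi_*\right).\tag{1}$$

The difficulty is in the upper bound, which is closely related to the blanket time conjecture of Winkler and Zuckerman (1996). We review the available approaches.

- **Isomorphism and majorizing measures.** Chan, Ding and Li work in continuous time. They combine the isomorphism theorem of Eisenbaum et al. (2000) with concentration of Gaussian suprema and of inverse local times. They then invoke the theorem of Ding, Lee and Peres (2012), proved by majorizing measures, to bound the maximum of the Gaussian free field by the cover time. A second majorizing measure estimate returns them to discrete time.

- **Stochastic domination.** Zhai (2018), following Ding (2014), obtains the Ding–Lee–Peres bound from a stochastic domination also found by Lupu (2016). This avoids majorizing measures. It still uses the isomorphism theorem and the concentration estimates, and it passes to a metric graph or to a limit of subdivided graphs.

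- **Direct chaining.** Lehec (2014) uses hitting time estimates and chaining. This gives only a weaker form of the lower bound on the cover time, which is the direction needed for (1).

Our proof asks the chain to make a random number of visits to each state, with the numbers determined by an independent Gaussian free field and a parameter $b\ge0$. Let $Z$ be the maximum of the field. We show that the expected time to meet these demands lies between $\frac12\mathbb E(Z+b)^2$ and $\mathbb E(Z+b)^2$. For $b=0$ no state needs more than one visit, so $\mathbb EZ^2\le2t_{\rm cov}$. For $b^2=2k/\pi_*$ each state needs at least $k$ visits with constant probability, and this gives the upper bound in (1). The whole argument is in Section 4.2.

Several ingredients come from earlier work. The use of the Gaussian free field for cover times is due to Ding, Lee and Peres (2012). The closest precedent for our method is Bauerschmidt, Helmuth and Swan (2021, Lemma 2.1). They derive isomorphism theorems by integrating by parts in coordinate $i$ against a function of the walk started at $i$. Demands of the form one plus a Poisson variable, and differentiation in the Poisson mean, appear in Holmes and Peres (2026). Randomizing the states to be covered goes back to Matthews (1988). What we add is to apply the integration by parts to the expected remaining time, with zero demand wherever the shifted field is negative. One formula then gives both comparisons between the chain and the field.

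We also recover the sample complexity theorems of Chan, Ding and Li (their Theorems 20 and 27). For irreducible chains we improve their factor $\ln n$ to $\ln n/\ln\ln n$. They conjectured that no such factor is needed, and Example 12 shows that it is.

## 2. Preliminaries

### 2.1. Learning and Testing from Independent Samples

We compare distributions in $\ell_1$ distance, and transition matrices in the distance $\|M-M'\|_\infty=\max_i\sum_j|p_{ij}-p'_{ij}|$. For either kind of object, the tasks are as follows.

- *Learning* is finding an estimate within distance $\epsilon$.
- *Testing* is deciding whether two objects are equal ("Yes") or at distance at least $\epsilon$ ("No"). In *identity* testing one object is known. In *uniformity* testing the known object has all entries $1/n$. In *closeness* testing both are unknown.
- *$(\epsilon_1,\epsilon_2)$-tolerant testing* is deciding between distance at most $\epsilon_1$ and distance at least $\epsilon_2$.

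The allowed error probability is $\delta$. The notation $O_\delta$ hides factors polylogarithmic in $1/\delta$, and $\tilde O$ also hides those polylogarithmic in $n$. The following known results are used only in the applications.

**Theorem 1 (Sample sizes for distributions)** *For distributions on $[n]$, each task below can be solved with error probability $\delta\le 1/3$ from $O(s\ln(1/\delta))$ independent samples.*

| Task | $s$ | Source |
|---|---|---|
| learning | $n/\epsilon^2$ | Anthony and Bartlett (2009) |
| uniformity, identity | $\sqrt n/\epsilon^2$ | Paninski (2008); Valiant and Valiant (2017) |
| closeness | $n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2$ | Chan et al. (2014) |
| tolerant uniformity, identity, closeness | $n/((\epsilon_2-\epsilon_1)^2\ln n)$ | Valiant and Valiant (2011) |
| $(\epsilon/(2\sqrt n),\epsilon)$-tolerant uniformity | $\sqrt n/\epsilon^4$ | Goldreich and Ron (2011) |
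| $(\epsilon^3/(300\sqrt n\ln n),\epsilon)$-tolerant identity | $\sqrt n/\epsilon^4$ | previous row and Goldreich (2016) |

For the last row, Goldreich gives a randomized map $[n]\to[6n]$ that sends the reference distribution to the uniform one, and sends distributions $\epsilon$-far from it to distributions $\epsilon/3$-far from uniform. Randomized maps do not increase $\ell_1$ distance, so the previous row applies.

### 2.2. Demands and the Gaussian Free Field

Let $\tau_i(m)$ be the time of the $m$-th visit to $i$, with $\tau_i(0)=0$. We count the visit at time $0$. Chan, Ding and Li do not, which changes $t^{(k)}_{\rm cov}$ by at most $1$. We write $\mathbb E_i$ and $\mathbb E_\pi$ for the chain started from $i$ and from $\pi$.

**Definition 2 (Demands and k-cover time)** *For a demand vector $r\in\mathbb Z_{\ge0}^n$, let*
$$\tau(r)=\max_j\tau_j(r_j),\qquad u_i(r)=\mathbb E_i\,\tau(r),\qquad u(r)=(u_i(r))_{i\in[n]}.$$
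*Set $\tau^{(k)}_{\rm cov}=\tau(k,\dots,k)$ and $t^{(k)}_{\rm cov}=\max_i\mathbb E_i\,\tau^{(k)}_{\rm cov}$.*

The gaps between successive visits to $j$ are i.i.d. with mean $1/\pi_j$ (see Levin and Peres, 2017). Hence $u_i(r)\le\sum_j(t_{\rm cov}+r_j/\pi_j)$, so $u$ has at most linear growth.

Let $L=\mathrm{Diag}(\pi)(I-M)$. Then $L\mathbf 1=0$ and $\mathbf 1^TL=0$. For a reversible chain $L$ is symmetric, and
$$\phi^TL\phi=\tfrac12\sum_{i,j}\pi_ip_{ij}(\phi_i-\phi_j)^2.$$
By irreducibility this form is positive definite on the hyperplane $H=\{h\in\mathbb R^n:\pi\cdot h=0\}$. The *Gaussian free field* is the centered Gaussian vector $\eta\in H$ with density proportional to
$$\rho(\phi)=\exp(-\phi^TL\phi/2).$$
Put $Z=\max_i\eta_i$. Since $\pi\cdot\eta=0$, we have $Z\ge0$. For real $a$ we abbreviate $\phi+a\mathbf 1$ to $\phi+a$, and note that $\rho(\phi+a)=\rho(\phi)$. The $i$-th unit vector is $e_i$.

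Section 3 reduces learning and testing to the $k$-cover time. Section 4 proves (1) and can be read independently of Section 3. Section 5 treats chains that need not be reversible.

## 3. Learning and Testing via the k-cover Time

The following reduction is due to Chan, Ding and Li. We give one proof for all the tasks.

**Lemma 3 (From distributions to chains)** *Suppose a task of Section 2.1 can be solved for distributions from $k$ samples with error probability $\delta/(2n)$. For chains with $t^{(k)}_{\rm cov}\le t$, it can then be solved with error probability $\delta$ from a trajectory of length $O(t\ln(4/\delta))$ of each unknown chain. For testing, the bound $t^{(k)}_{\rm cov}\le t$ is needed only on "Yes" instances.*

**Proof** In the infinite trajectory, the successors of the first $k$ visits to $i$ are independent samples from row $i$, by the strong Markov property. Run the given algorithm on these samples for each $i$. The learner returns the estimated rows. The tester answers "Yes" if every row test does. If some required sample lies beyond the observed trajectory, the learner returns an arbitrary matrix and the tester answers "No".

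In a "No" instance some row is a "No" instance, so the tester errs with probability at most $\delta/(2n)$.

In the remaining cases, the probability that some row is handled wrongly is at most $\delta/2$. By Markov's inequality, a block of $\lceil2t\rceil$ steps visits every state $k$ times with probability at least $1/2$, whatever the past. So after $\lceil\log_2(4/\delta)\rceil$ blocks and one more step, a trajectory lacks a required sample with probability at most $\delta/4$. There are at most two trajectories. ■

## 4. The k-cover Time of Reversible Chains

### 4.1. Lower Bound

We follow the return time argument of Chan, Ding and Li.

**Lemma 4 (Lower bound)** *Every irreducible chain satisfies $t_{\rm cov}+k/\pi_*\le4t^{(k)}_{\rm cov}$ for all $k\geq 1$.*

**Proof** Clearly $t^{(k)}_{\rm cov}\ge t_{\rm cov}$. The chain must return $k-1$ times to a state of mass $\pi_*$, so $t^{(k)}_{\rm cov}\ge(k-1)/\pi_*$. A return consists of one step followed by a hitting time, so $1/\pi_*\le1+t_{\rm cov}\le2t_{\rm cov}$. Hence $t_{\rm cov}+k/\pi_*\le3t_{\rm cov}+(k-1)/\pi_*\le4t^{(k)}_{\rm cov}$. ■

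### 4.2. Upper Bound

We begin with the cost of demanding one more visit to the starting state. Define
$$w_i(r)=\pi_i\big(u_i(r+e_i)-u_i(r)\big).$$

**Lemma 5 (First-step lemma)** *For every irreducible chain,*
$$w(r)=\mathbb 1_{\{r\ne0\}}\,\pi-Lu(r).\tag{2}$$
*Moreover, $w_i(r)=0$ whenever $r_i=0$, and $w(r)$ is a probability vector whenever $r\ne0$.*

**Proof** Start at $i$ with demand $r+e_i$. The visit at time $0$ leaves demand $r$, and a further step is needed exactly when $r\neq0$. Thus
$$u_i(r+e_i)=\mathbb 1_{\{r\ne0\}}+\sum_jp_{ij}u_j(r).$$
Subtracting $u_i(r)$ and multiplying by $\pi_i$ gives (2).

A chain started at $i$ has $\tau_i(1)=0=\tau_i(0)$, so $w_i(r)=0$ if $r_i=0$. Larger demands take longer, so $w\ge0$. Finally, $\mathbf 1^TL=0$ and (2) give $\sum_iw_i(r)=1$ for $r\ne0$. ■

For the rest of this section the chain is reversible. The next lemma is the divergence theorem for $\rho f$ on the half-space $\{\pi\cdot\phi\le c\}$. We prove it because our $f_i$ may be discontinuous in coordinates other than the $i$-th.

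**Lemma 6 (Integration by parts)** *Let $f:\mathbb R^n\to\mathbb R^n$ be measurable, of at most linear growth, and zero on $(-\infty,0]^n$. Suppose each $f_i(\phi)$ is Lipschitz in $\phi_i$, uniformly in the other coordinates. Then for every real $c$,*
$$\mathbb E\big[\pi\cdot f(\eta+c)\big]=\mathbb E\int_{-\infty}^c\Big(\sum_i\partial_if_i(\eta+a)-\eta^TLf(\eta+a)\Big)\,da.$$

**Proof** Scale Lebesgue measure $dh$ on $H$ so that $\rho(h)\,dh$ is the law of $\eta$. Since $L$ is symmetric,
$$g_i:=\partial_i(f_i\rho)=\big(\partial_if_i-(L\phi)_if_i\big)\rho .$$
The function $g_i(h+a)$ vanishes for $a<-\max_jh_j$ and is bounded by $\rho(h)$ times a polynomial in $|h|$ and $|a|$. So it is integrable over $h\in H$, $a\le c$.

The vector $v=e_i/\pi_i-\mathbf 1$ lies in $H$. For each fixed $a$, translate $h$ by $(a-c)v$. Fubini's theorem and the fundamental theorem of calculus give
$$\int_{-\infty}^c\int_Hg_i(h+a)\,dh\,da=\int_H\int_{-\infty}^cg_i\Big(h+c+\frac{a-c}{\pi_i}e_i\Big)\,da\,dh=\pi_i\int_Hf_i(h+c)\rho(h)\,dh.$$
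There is no term from $a=-\infty$, because $L_{ii}>0$ gives $\rho$ Gaussian decay in the direction $e_i$. Now sum over $i$, using $L(h+a)=Lh$ and $\rho(h+a)=\rho(h)$ on the left. ■

We now choose the demands. Fix $b\ge0$. For $\phi\in\mathbb R^n$, let $R(\phi)$ be a random vector with independent coordinates
$$R_i(\phi)=\begin{cases}0&\text{if }\phi_i\le0,\\ 1+\mathrm{Poisson}(b\pi_i\phi_i)&\text{if }\phi_i>0.\end{cases}$$
Sample $\eta$ and then $R(\eta+b)$, and run an independent chain started from $\pi$. Let $T(b)$ be the expectation of $\tau(R(\eta+b))$ over all this randomness.

**Lemma 7 (Time to meet Gaussian demands)** *For every $b\ge0$,*
$$\tfrac12\,\mathbb E(Z+b)^2\le T(b)\le\mathbb E(Z+b)^2 .$$

**Proof** Put $f(\phi)=\mathbb E\,u(R(\phi))$ and $W(\phi)=\mathbb E\,w(R(\phi))$, so that $T(b)=\mathbb E[\pi\cdot f(\eta+b)]$. Both $f$ and $W$ vanish on $(-\infty,0]^n$, and $f$ has at most linear growth. For every other $\phi$, Lemma 5 shows that $W(\phi)$ is a probability vector supported on $\{i:\phi_i>0\}$.

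If $N\sim\mathrm{Poisson}(\lambda)$ and $F$ has at most linear growth, termwise differentiation gives $\frac{d}{d\lambda}\mathbb EF(N)=\mathbb E[F(N+1)-F(N)]$. Therefore
$$\partial_if_i(\phi)=b\,W_i(\phi)\tag{3}$$
for $\phi_i>0$. For $\phi_i<0$, both sides of (3) are zero. As $\phi_i$ crosses $0$, the demand $R_i$ jumps from $0$ to $1$, and by Lemma 5 this does not change $u_i$. So $f_i$ is continuous in $\phi_i$, and by (3) it is $b$-Lipschitz in $\phi_i$.

By (2) and $\pi\cdot\eta=0$, we have $-\eta^TLf(\phi)=\eta\cdot W(\phi)$. Lemma 6 with $c=b$ now gives
$$T(b)=\mathbb E\int_{-Z}^{b}\sum_iW_i(\eta+a)\,(b+\eta_i)\,da .$$
The sum is a weighted average of $b+\eta_i$ over states with $-a<\eta_i\le Z$. It therefore lies between $b-a$ and $b+Z$. Integrating these two bounds over $-Z<a<b$ proves the lemma. ■

**Theorem 8 (k-cover time of reversible chains)** *Every irreducible reversible chain satisfies $t^{(k)}_{\rm cov}\le12(t_{\rm cov}+k/\pi_*)$ for all $k\ge1$.*

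**Proof** When $b=0$, every demand is $0$ or $1$. So Lemma 7 gives
$$\mathbb EZ^2\le2T(0)\le2t_{\rm cov}.$$

Now take $b=\sqrt{2k/\pi_*}$ and $R=R(\eta+b)$. Fix a state $i$. With probability $1/2$ we have $\eta_i>0$, and then $R_i-1$ is Poisson with mean at least $2k$. By Chebyshev's inequality,
$$\mathbb P\big(\mathrm{Poisson}(2k)\le k-2\big)\le\frac{2k}{(k+2)^2}\le\frac14 .$$
Hence $\mathbb P(R_i\ge k)\ge3/8$ for every $i$.

Let $J$ be the last state to receive its $k$-th visit. If $R_J\ge k$, then $\tau(R)\ge\tau^{(k)}_{\rm cov}$. Since $R$ is independent of the trajectory, this event has conditional probability at least $3/8$ given the trajectory. Using Lemma 7 again,
$$\tfrac38\,\mathbb E_\pi\tau^{(k)}_{\rm cov}\le T(b)\le2\,\mathbb EZ^2+2b^2\le4\left(t_{\rm cov}+k/\pi_*\right).$$

From an arbitrary start, draw an independent state from $\pi$ and wait until the chain hits it. This takes expected time at most $t_{\rm cov}$, and from then on the chain is stationary. Thus
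$$t^{(k)}_{\rm cov}\le t_{\rm cov}+\tfrac{32}3\left(t_{\rm cov}+k/\pi_*\right)\le12\left(t_{\rm cov}+k/\pi_*\right).\qquad■$$

Together with Lemma 4, this proves (1).

**Remark 9 (The cover time and the field)** For $b=0$ each state is demanded with probability $1/2$, so the argument with $J$ gives $\mathbb E_\pi\tau^{(1)}_{\rm cov}\le2T(0)$. Hence
$$\tfrac12\,\mathbb EZ^2\le\mathbb E_\pi\tau^{(1)}_{\rm cov}\le2\,\mathbb EZ^2 .$$
This is a stationary-start form of the Gaussian estimate of Ding, Lee and Peres (2012), with explicit constants.

### 4.3. Learning and Testing Reversible Chains

**Theorem 10 (Sample complexity for reversible chains)** *Consider irreducible reversible chains on $[n]$ with cover time at most $t_{\rm cov}$ and all stationary probabilities at least $\pi_*$. Each task in Theorem 1 can be solved with trajectory length*
$$O_\delta\Big(t_{\rm cov}+\frac{s\ln n}{\pi_*}\Big),$$
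*where $s$ is given in the table. For non-tolerant uniformity testing, $t_{\rm cov}$ can be replaced by $n\ln n$.*

**Proof** Apply Lemma 3 with $k=O(s\ln(2n/\delta))$, and then Theorem 8. In uniformity testing the only "Yes" instance is the uniform chain, whose cover time is $O(n\ln n)$. ■

Substituting the values of $s$ gives all seven bounds in Theorem 20 of Chan, Ding and Li (2021).

## 5. The k-cover Time of Irreducible Chains

### 5.1. A Sharp Upper Bound

**Theorem 11 (k-cover time of irreducible chains)** *Every irreducible chain on $n\ge3$ states satisfies*
$$t^{(k)}_{\rm cov}=O\Big(\frac{\ln n}{\ln\ln n}\left(t_{\rm cov}+k/\pi_*\right)\Big).$$

Two-state chains are reversible, so Theorem 8 covers $n=2$.

**Proof** Let $\ell=\lceil k/\pi_*\rceil$. We alternate between covering the state space and waiting $\ell$ steps. Set $\sigma_0=\tau^{(1)}_{\rm cov}$, and let $\sigma_{j+1}$ be the first time by which every state has been visited at or after time $\sigma_j+\ell$. Given the past at time $\sigma_j$, the increment $\sigma_{j+1}-\sigma_j$ has mean at most $\ell+t_{\rm cov}$.

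Fix a state $i$. For $1\le q<k$, put
$$Y_q=\min\big\{1,\ (\tau_i(q+1)-\tau_i(q))/\ell\big\}.$$
These variables are independent, and $\sum_q\mathbb EY_q\le k/(\pi_i\ell)\le1$.

Suppose $\tau_i(k)>\sigma_m$, where $m\ge1$. For each $0\le j<m$, take the interval from the last visit to $i$ at or before $\sigma_j$ to the first visit at or after $\sigma_j+\ell$. These $m$ intervals have disjoint interiors. Each has length at least $\ell$ and is a union of gaps between the first $k$ visits to $i$. So each contributes at least $1$ to $\sum_qY_q$, and $\sum_qY_q\ge m$.

By convexity, $m^y\le1+(m-1)y$ on $[0,1]$. Hence $\mathbb E\,m^{\sum_qY_q}\le e^{m}$. Markov's inequality and a union bound over $i$ give $\mathbb P(\tau^{(k)}_{\rm cov}>\sigma_m)\le n(e/m)^m$. The event $\{\tau^{(k)}_{\rm cov}>\sigma_m\}$ is determined at time $\sigma_m$, so from any starting state,
$$\mathbb E\,\tau^{(k)}_{\rm cov}\le t_{\rm cov}+(\ell+t_{\rm cov})\Big(1+\sum_{m\ge1}\min\{1,n(e/m)^m\}\Big).$$
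The sum is $O(\ln n/\ln\ln n)$. ■

Chan, Ding and Li (2021, Section 5) conjectured that $t^{(k)}_{\rm cov}=\Theta(t_{\rm cov}+k/\pi_*)$ for all irreducible chains. The next example shows that the factor in Theorem 11 is necessary.

**Example 12 (Lazy directed cycle)** Let $k\ge4$ and $n=k^{k-1}$. On a cycle of length $n$, move one step clockwise with probability $1/k$, and otherwise stay put. Then $\pi_*=1/n$ and $t_{\rm cov}=k(n-1)$, so $t_{\rm cov}+k/\pi_*\le2kn$.

The lengths of the successive stays are independent, and each equals $1$ with probability $1/k$. So the first $k-1$ stays at a given state all have length $1$ with probability $1/n$, independently over states. With probability at least $1-1/e>1/2$ this happens at some state. That state needs a $k$-th stay, which requires at least $(k-1)n$ clockwise moves.

By Wald's identity, $\mathbb E\tau^{(k)}_{\rm cov}$ is $k$ times the expected number of clockwise moves made by time $\tau^{(k)}_{\rm cov}$. Therefore
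$$t^{(k)}_{\rm cov}\ge\frac{k(k-1)n}{2}\ge\frac{k-1}{4}\left(t_{\rm cov}+k/\pi_*\right).$$
Since $k\le\ln n$, we have $k-1=\ln n/\ln k\ge\ln n/\ln\ln n$.

### 5.2. Upper Bound for Ergodic Chains

Let $M^*$ be the adjoint of $M$ in $L^2(\pi)$. The *pseudo-spectral gap* of Paulin (2015) is $\gamma_{\rm ps}=\max_{j\ge1}\gamma((M^*)^jM^j)/j$, where $\gamma$ denotes one minus the second largest eigenvalue.

**Lemma 13 (Cover time from the pseudo-spectral gap)** *Every irreducible aperiodic chain satisfies $t_{\rm cov}\le4(1+\ln n)/(\pi_*\gamma_{\rm ps})$.*

**Proof** Let $j$ attain the maximum. On the mean-zero functions in $L^2(\pi)$, we have $\|M\|\le1$ and $\|M^j\|=\sqrt{1-j\gamma_{\rm ps}}\le1-j\gamma_{\rm ps}/2$. On this space, therefore, $\|(I-M)^{-1}\|\le\sum_{t\ge0}\|M^t\|\le2/\gamma_{\rm ps}$.

Let $u=u(e_y)$ be the vector of expected hitting times of a state $y$. Lemma 5 gives $w(e_y)=e_y$, so $(I-M)u=\mathbf 1-e_y/\pi_y$. This function has mean zero and norm at most $\pi_*^{-1/2}$. Hence
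$$\max_i|u_i-\pi\cdot u|\le\pi_*^{-1/2}\,\|u-\pi\cdot u\|_{L^2(\pi)}\le\frac2{\pi_*\gamma_{\rm ps}}.$$
Since $u_y=0$, every $u_i$ is at most $4/(\pi_*\gamma_{\rm ps})$. The claim follows from the bound $t_{\rm cov}\le(1+\ln n)\max_{i,y}\mathbb E_i\tau_y(1)$ of Matthews (1988). ■

### 5.3. Learning and Testing Irreducible Chains

**Theorem 14 (Sample complexity for irreducible chains)** *Consider irreducible chains on $[n]$ with all stationary probabilities at least $\pi_*$. If their cover times are at most $t_{\rm cov}$, each task in Theorem 1 can be solved with trajectory length $\tilde O(t_{\rm cov}+s/\pi_*)$. If they are aperiodic with pseudo-spectral gap at least $\gamma_{\rm ps}$, then length $\tilde O(1/(\pi_*\gamma_{\rm ps})+s/\pi_*)$ suffices.*

**Proof** Combine Theorem 1, Lemma 3 and Theorem 11. For the second bound, also use Lemma 13. ■

This is Theorem 27 of Chan, Ding and Li (2021).

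## 6. Conclusion and Open Problems

For reversible chains, the upper bound on the $k$-cover time follows from Lemma 7 at two values of $b$. Reversibility enters only through the symmetry of $L$, and Example 12 shows that it cannot be dropped.

We have not optimized the constant 12, and we do not know the best constant. It would also be interesting to find a condition weaker than reversibility under which $t^{(k)}_{\rm cov}=O(t_{\rm cov}+k/\pi_*)$ still holds.
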